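# Priority scheduling for arbitrary laws: a unique zero and the exact number of parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A central unit serves $M$ agents. It maximizes their total expected utility while guaranteeing a prescribed expected utility to each. For independent utilities with densities, and under further regularity conditions, the optimum is known to be the unique zero of the fairness equations in a family of priority schedulers with $M-1$ parameters. Using lexicographic priorities and a random tie-break, we extend this reduction to every law with finite mean, every feasible vector of guarantees and any fixed number of options per slot.**

**We then ask how many parameters a law-independent family needs in order to contain an exact optimum of every instance. We consider families definable in an o-minimal structure, such as those built from polynomials, exponentials and comparisons. In every model specified by a finite union of polyhedral cones of edge directions, priority schedulers form a smallest such family. If at most $r$ agents are served at a time, the number of parameters is exactly $sM-s(s+1)/2+1$, where $s=\min(2r,M)$. For a single resource it is $2M-2$, and it drops to $M$ for finitely supported laws. For i.i.d. states with finite second moment and strictly feasible guarantees, an online algorithm converges to the unique zero.**

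***Index Terms*—Fairness, Opportunistic scheduling, Lexicographic priorities, Semialgebraic dimension, Stochastic approximation**

## I. Introduction

An opportunistic scheduler gives each time slot to the agent who can use it best. Agents with persistently poor states then receive almost nothing. A direct remedy is to guarantee agent $m$ an expected utility $\theta_m$, and to maximize the total utility subject to these guarantees.

The unknown in this problem is a function of the state. Kavitha, Hemachandra and Das [1, Theorem 4] reduce it to $M-1$ numbers. They show that the optimum serves the agent maximizing $b_mu_m$, where $u_m$ is the instantaneous utility, and that it is the only such scheduler meeting the guarantees with equality. Weighted indices of this kind go back at least to [2], [3].

The theorem of [1] needs independent utilities with densities, strict feasibility, and one agent served per slot. The same paper shows that its conclusions can fail for discrete utilities, and leaves that case open. Later work on related discrete problems gives near-optimal rules with few parameters [4]–[6], or exact rules with a variable for every state and agent [7]. The question studied here is: *does an exact reduction exist for every law, and what is its smallest dimension?*

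### Answers for a single resource

Call a family of schedulers *universal* for a class of laws if it contains an optimum for each law in the class and each feasible $\Theta=(\theta_1,\dots,\theta_M)$. Counting parameters requires some regularity, since one real number can encode many. We count them for *tame* families, defined in Section II.

Write $y\succ0$ if the first nonzero entry of $y$ is positive, and order vectors accordingly. Let $\xi$ be uniform on $[0,1]^M$ and independent of the state. Consider the rule

$$
\text{among the agents maximizing } b_mu_m,\text{ serve the one maximizing }(c_m+\xi_m)u_m. \tag{1}
$$

Let $\bar u_m$ denote the expected utility of agent $m$. Assumptions **A**.1–4 of [1] are recalled in Section III. The one we never need is **A**.4, which asks for independence and densities.

**Theorem 1.** *Consider a single resource and $M\ge2$ agents.*

i) *Assume **A**.1–3 and $\theta_1=0$. There is a rule (1) such that $(b_m,c_m)=(1,0)$ when $\theta_m=0$, while $(b_m,c_m)\succeq(1,0)$ and $\bar u_m=\theta_m$ when $\theta_m>0$. All such rules agree almost surely and are optimal.*

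ii) *The least dimension of a tame family universal for all laws with finite mean is $2M-2$. The lower bound holds even for independent agents satisfying **A**.1–3.*

iii) *For finitely supported laws the least dimension is $M$. The lower bound holds even for independent two-valued utilities satisfying **A**.1–3.* ◇

Under **A**.4 ties have probability zero and $c$ plays no role. Part i) then gives Theorem 4 of [1], with uniqueness understood almost surely.

Section II sets up a model in which several agents may be served together. Section III states the general results, Section IV gives examples, and Section V compares with earlier work. All proofs are in the Appendices.

## II. System and background

Fix $M,n\ge2$. A *state* is a list $U=(U^1,\dots,U^n)$ of options in $\mathbb R_+^M$, with repetitions allowed. Option $i$ gives utility $U^i_m$ to agent $m$. The single resource model is $U^m=u_me_m$, where $e_m$ is the $m$-th unit vector. The law $P$ of the state is arbitrary, except that $R:=\max_i|U^i|$ has finite mean.

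A *scheduler* chooses an option at random, with probabilities that are Borel functions of $U$. We identify it with its conditional mean $x(U)\in\operatorname{conv}U$. Put $\bar u(x)=E[x(U)]$ and $\Upsilon(x)=\sum_m\bar u_m(x)$. For $\Theta\in\mathbb R_+^M$ the problem is

$$
\max_x\ \Upsilon(x)\quad\text{subject to}\quad \bar u(x)\ge\Theta. \tag{2}
$$

We call $\Theta$ *feasible* if some scheduler satisfies the constraints.

### Tame families

A family $\{x_z\}_{z\in Z}$ is *tame* if $Z\subset\mathbb R^N$ and the map $(z,U)\mapsto x_z(U)$ are definable in an o-minimal expansion of the real field [8]. Its dimension is $\dim Z$. This covers semialgebraic families. By [9] it also covers every finite formula built from arithmetic, comparisons, exponentials and logarithms.

### Polyhedral models

Let $\mathcal D=-\mathcal D$ be a finite union of polyhedral cones in $\mathbb R^M$. The *model* $\mathcal D$ consists of all states such that $y-y'\in\mathcal D$ for every edge $[y,y']$ of $\operatorname{conv}U$. Thus $\mathcal D$ lists the elementary trades between agents that the system allows. The choice $\mathcal D=\mathbb R^M$ imposes no restriction.

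## III. Fairness via lexicographic priorities

A *priority rule* is a pair $(B,c)$. Here $B$ is a matrix with $M$ columns, each $\succ0$, and $c\in\mathbb R^M$. The rule chooses the option $y$ that lexicographically maximizes

$$
H(y):=\big(By,\ (c+\xi)\cdot y\big). \tag{3}
$$

For every state and almost every $\xi$, the maximizer over $\operatorname{conv}U$ is unique and is a vertex. Averaging it over $\xi$ gives the *priority scheduler* $x_{B,c}$. Rule (1) is the case of one row.

The *priority* $w_m$ of agent $m$ is column $m$ of $B$ followed by $c_m$. The *fairness equations* are

$$
\min\Big\{\bar u_m(x_{B,c})-\theta_m,\ \mathbb 1_{\{w_m\succ\min_jw_j\}}\Big\}=0\quad\text{for all }m. \tag{4}
$$

They say that all guarantees are met, and that only agents of lowest priority may exceed theirs.

### Assumptions

The hypotheses of [1] are listed below. Theorems 2 and 3 use none of them.

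- **A**.1 Each $u_m$ is almost surely positive and has a finite second moment.
- **A**.2 Every positive $\theta_m$ exceeds $\bar u_m^{eff}$, the utility of agent $m$ when the largest $u_j$ is always served. We break ties uniformly.
- **A**.3 Some scheduler has $\bar u_m>\theta_m$ for all $m$ with $\theta_m>0$.
- **A**.4 The $u_m$ are independent and have densities.

### A. The unique zero

**Theorem 2.** *For every law with finite mean and every feasible $\Theta$:*

1) *The equations (4) have a solution $(B,c)$.*
2) *All solutions make the same decision almost surely, and their common scheduler solves (2).*
3) *The map $x\mapsto\bar u(x)$ is a bijection from priority schedulers, modulo $P$-null sets, onto the Pareto optimal utility vectors.* ◇

### B. The smallest dimension

Different pairs $(B,c)$ may act identically in a given model, so we remove duplicates. The *pattern* of $B$ is the function $v\mapsto\operatorname{sgn}(Bv)$ on $\mathcal D$, where the sign is lexicographic. Deleting a row that lies in the span of earlier rows, or appending a zero row, changes no sign. We may therefore take $B$ to be $M\times M$.

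Let $\mathcal R$ be a semialgebraic set containing one matrix with columns $\succ0$ for each pattern of such matrices. Define

$$
N(B)=\operatorname{span}(\mathcal D\cap\ker B),\qquad
Z_{\mathcal D}=\{(B,c):B\in\mathcal R,\ c\in N(B)\},
$$

and let $d(\mathcal D)=\dim Z_{\mathcal D}$.

**Theorem 3.** *Consider all laws with finite mean on a polyhedral model $\mathcal D$.*

1) *The priority schedulers indexed by $Z_{\mathcal D}$ form a semialgebraic universal family. If $\mathcal D$ contains every $e_m-e_j$, then (4) has a solution in $Z_{\mathcal D}$ for every feasible $\Theta$.*

2) *Every tame universal family has dimension at least $d(\mathcal D)$.*

3) *Suppose $\mathcal D$ is the union of a finite family $\mathcal L$ of subspaces. Let $\rho_j=\dim\sum_{L\in\mathcal L}(L\cap V)$ for a generic subspace $V$ of codimension $j$, and let $\rho=\sum_{j=1}^{M}\rho_j$. Then $\rho\le d(\mathcal D)\le\rho+M-1$.*

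4) *If $\mathcal D$ consists of the vectors with at most $s$ nonzero entries, $2\le s\le M$, then*
$$
d(\mathcal D)=d(M,s):=sM-\frac{s(s+1)}2+1 .
$$
*For the class of states whose options each have at most $r\ge1$ nonzero entries, the least dimension of a tame universal family is $d(M,\min(2r,M))$.* ◇

A general lexicographic order has about $M^2/2$ parameters. All $M$ of its rows can matter even on sparse vectors, so one cannot simply discard the later rows. The main step towards the upper bounds is Lemma 1, which shows that degenerate patterns are limits of generic ones. The lower bounds in Theorem 3 use dependent utilities and Pareto optimal $\Theta$.

### C. An online scheduler

For $p\in\mathbb R^M$, let $x_p$ be the scheduler that maximizes $(p+\xi)\cdot y$. Start from $q_1=0$. In slot $k$, observe $U_k$, draw a fresh $\xi_k$, and set

$$
\begin{aligned}
p_k&=(\log k)\mathbf 1+q_k,\qquad X_k=\arg\max_{y\in U_k}\,(p_k+\xi_k)\cdot y,\\
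q_{k+1}&=\big[(1-\eta_k\delta_k)q_k+\eta_k(\Theta-X_k)\big]^+,
\end{aligned} \tag{5}
$$

where $\eta_k=k^{-3/5}$ and $\delta_k=k^{-1/10}$. The law is not used.

**Theorem 4.** *Let the states be i.i.d. with $E[R^2]<\infty$, and let $\Theta$ be feasible. Let $x^*$ be the scheduler of Theorem 2. Almost surely, $[\Theta-\bar u(x_{p_k})]^+\to0$ and $\Upsilon(x_{p_k})\to\Upsilon(x^*)$. Under **A**.3, also $\int|x_{p_k}-x^*|\,dP\to0$ almost surely.* ◇

## IV. Illustrative examples

### A. Discrete utilities

In [1, Appendix B], $u_1$ is $10$ or $20$ with equal probability, and $u_2=5$. Take $\Theta=(0,1.25)$. The guarantee is met with equality by giving agent 2 half of the slots with $u_1=10$, or half of those with $u_1=20$. Only the first choice is optimal.

Rule (1) with $b=(1,2)$ and $c=(0,1/2)$ produces the first choice. A tie occurs exactly when $u_1=10$, and agent 2 wins it when $1/2+\xi_2>2\xi_1$, which has probability $1/2$. The second choice is not a priority scheduler, so it is not a solution of (4).

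### B. Several agents per slot

For ten agents, Theorem 3 gives the following values.

| Agents served at a time | 1 | 2 | 3 | no limit |
|---|---|---|---|---|
| Least dimension | 18 | 31 | 40 | 46 |

Serving many agents need not raise the dimension. With several carriers and one agent per carrier, $\operatorname{conv}U$ is a Minkowski sum of single resource simplices. Each edge is parallel to an edge of a summand, so $2M-2$ parameters suffice for any number of carriers.

## V. Comparisons and discussions

### Comparison with existing results

For finitely many divisible items, Li and Xian [5] obtain near-optimal load balancing with two parameters per agent. Like (1), their rule first restricts the candidates and then shares among them. Cohen and Panigrahi [6] obtain a factor $1-\varepsilon$ for monotone homogeneous maximization objectives with one parameter per agent. A finite list of items is a finitely supported law, so Theorem 1 iii) attains every Pareto optimal vector exactly with one parameter per agent. We do not claim their precision or robustness bounds.

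For temporal fairness with several active users, [4] proves optimality and uniqueness under joint densities, and treats discrete rates approximately. For a single resource with finitely many states, [7] computes exact static policies through generalized flows. Mixtures of weighted welfare maximizers, as in [10], are also exact for finite laws, but use on the order of $M^2$ numbers. None of these works determines the least dimension.

Several ingredients are borrowed.

- Lexicographic weights appear in the work of Dantzig and Wald [11]. Che, Kim, Kojima and Ryan [12] use them to characterize Pareto optima. Such weights locate a face of the utility region, and Theorem 2 also selects a scheduler within that face.
- Following a chain of faces by a smooth selection parallels the closures of exponential families [13]. Smoothing a maximizer by noise is standard [14].
- Lemma 1 uses a Wronskian device related to the truncation of linear matroids [15].
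- Algorithm (5) combines virtual queues [16] with iterative Tikhonov regularization [17].

### Conclusions and future directions

The zero finding reduction holds for every law with finite mean. In each polyhedral model, no tame family achieves exact optimality with fewer parameters than priority schedulers. Our lower bounds concern exact optimality only. The set $\mathcal R$ is obtained by semialgebraic choice, and we give no efficient construction of it in general. Such a construction, and a convergence rate for (5), remain open.

## Appendix A: The zero and the dimension

We use the following observation repeatedly. It follows by considering the first coordinate that is not almost surely zero.

**(L)** If an integrable random vector satisfies $Y\succeq0$, then $E[Y]\succeq0$, with equality only if $Y=0$ almost surely.

We also use these facts about definable sets [8, Chapters 3, 4 and 6].

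- Definable choice holds, including the choice of representatives of an equivalence relation.
- For a definable map, the points whose fibres have dimension $e$ form a definable set $S$. If $S$ is nonempty, its preimage has dimension $\dim S+e$.
- Taking closures preserves dimension.
- A definable subset of $\mathbb R^a$ has dimension less than $a$ if and only if it has empty interior, if and only if it is Lebesgue null.

With $\mu=(0,\dots,0,1)$, the score (3) is $H(y)=\sum_my_mw_m+(\xi\cdot y)\mu$.

### Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not depend on this one. If $B$ has rows $B_1,\dots,B_\ell$, put $p(\tau)=c+\sum_j\tau^{\ell+1-j}B_j$. For each fixed $v$ and all large $\tau$,

$$
\operatorname{sgn}\big((p(\tau)+\xi)\cdot v\big)=\operatorname{sgn}H(v)\quad\text{for all }\xi\in[0,1]^M. \tag{6}
$$

Indeed, the leading power of $\tau$ decides the sign when $Bv\ne0$. Otherwise both sides are the sign of $(c+\xi)\cdot v$.

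*Part i).* Take a solution of (4) whose first row $b\ge0$ is nonzero. Suppose some entry of $b$ vanishes. Then no agent with $b_m>0$ has lowest priority, so

$$
b\cdot\Theta=b\cdot\bar u=E[\max_mb_mu_m]>0 .
$$

The scheduler of **A**.3 would give a larger value of $b\cdot\bar u$, which is impossible. Hence all $b_m>0$.

If $b_mu_m=b_ju_j$, the difference of the two options is a positive multiple of $e_m/b_m-e_j/b_j$. Apply (6) to these finitely many vectors, and to the vectors $e_m-e_j$ with $\xi=0$. For large $\tau$, the one-row rule $(b,p(\tau))$ has the same decisions and the same ranking of agents. Scaling $b$, and adding a multiple of $b$ to $c$, preserve both. So we may take the lowest priority to be $(1,0)$.

An agent of priority $(1,0)$ who wins also wins when all priorities are lowered to $(1,0)$. That rule is the efficient scheduler with uniform ties, so such an agent has $\bar u_m\le\bar u_m^{eff}$. By **A**.2, every agent with $\theta_m>0$ therefore has higher priority, and (4) gives $\bar u_m=\theta_m$.

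An agent with $\theta_m=0$ and higher priority has $\bar u_m=0$, and so is almost surely never served. Lowering its priority to $(1,0)$ leaves the decisions almost surely unchanged. This proves existence. Conversely, every rule described in i) satisfies (4), so Theorem 2 gives uniqueness and optimality.

*A forcing observation.* Let $b_1=1<b_m$ for $m\ge2$, and let $x^\circ$ maximize $b\cdot x(U)$ in every state. Set $\theta_1=0$ and $\theta_m=\bar u_m(x^\circ)$ for $m\ge2$. Any optimum $x$ satisfies

$$
b\cdot\bar u(x)=\Upsilon(x)+\sum_{m\ge2}(b_m-1)\bar u_m(x)\ \ge\ b\cdot\bar u(x^\circ)\ \ge\ b\cdot\bar u(x).
$$

Thus $\bar u(x)=\bar u(x^\circ)$, and $x$ maximizes $b\cdot x(U)$ almost surely. Suppose ties for the maximum occur, almost surely, at only one state. Then $x=x^\circ$ almost surely away from that state, and equality of the means gives $x=x^\circ$ almost surely. If utilities are positive and $x^\circ$ serves agent 1 with positive probability, sharing those slots among the others verifies **A**.3.

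*Part ii).* The upper bound is Theorem 3 with $r=1$.

For the lower bound, let $Y_m$ be i.i.d., equal to $1$ with probability $1/2$, and otherwise equal to $1$ plus a standard exponential variable. Let $b_1=1$, let $(b_2,\dots,b_M)$ range over a small open box around $(2,\dots,2)$, and put $u_m=Y_m/b_m$. Almost surely, the maximum of $b_mu_m$ is tied only when all $Y_m=1$.

Let $x^\circ$ serve the maximizer, using a probability vector $\pi$ with positive entries at the tied state. Define $\Theta$ as above. At the centre of the box, the efficient scheduler serves $m\ge2$ only if $Y_m$ is largest and $Y_m\ge2Y_1$. So **A**.2 holds there with a margin independent of $\pi$. By dominated convergence it holds on a small box.

A universal family must contain some $x_z$ that agrees with the rule $\arg\max_m b_mu_m$ almost everywhere on $(1,\infty)^M$ and uses $\pi$ at $u=(1/b_m)_m$. This relation between $z$ and $(b,\pi)$ is definable. Rules with different $b$ disagree on a nonempty open cone, which meets $(1,\infty)^M$. So $z$ determines $b$, and then $\pi$. Hence $\dim Z\ge2M-2$.

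*Part iii).* A finitely supported law has finitely many differences of options. By (6), the optimum of Theorem 2 equals $x_{p(\tau)}$ on the support for large $\tau$. Thus $\{x_p\}_{p\in\mathbb R^M}$ is universal. It is semialgebraic by the argument for Theorem 3, part 1.

Now let $\dim Z\le M-1$. Let $O$ be a small open box around $(2,1,\dots,1)$, let $\Delta^\circ$ be the open probability simplex, and let $\beta_z(u)$ be the service probabilities of $x_z$. Define

$$
A=\{(z,u)\in Z\times O:\beta_z(u)\in\Delta^\circ\},\qquad
A'=\{(z,u)\in A:u\notin\operatorname{int}A_z\},
$$

where $A_z$ is the section of $A$ at $z$. Then $\dim A\le2M-1$ and $\dim A'\le2M-2$. The map $(z,u)\mapsto(u,\beta_z(u))$ sends $A$ into $O\times\Delta^\circ$, which has dimension $2M-1$. Some $(u,\pi)$ therefore has a finite, possibly empty, fibre that misses $A'$.

Consequently there is $u'\in O$, with $u'_m=(1+\varepsilon_m)u_m$ and distinct $\varepsilon_m>0$, such that $\beta_z(u)=\pi$ implies $\beta_z(u')\in\Delta^\circ$.

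Let the agents be independent and uniform on $\{u_m,u_m'\}$, and put $b_m=u_1/u_m$. The weighted maximum is tied only at $u$. Let $x^\circ$ use $\pi$ there, and define $\Theta$ as above. The efficient scheduler always serves agent 1, so **A**.2 holds. Every optimum uses $\pi$ at $u$ and serves a single agent at $u'$. No $x_z$ does both. ◇

### Proof of Theorem 2

A *policy* is $X=\sum_i\beta_i(U,\xi)U^i$, where $\beta$ is a Borel probability vector. Averaging over $\xi$ gives a scheduler with the same utilities. Put $G(X)=E[\xi\cdot X]$.

The weights $\beta$ form a weak* sequentially compact subset of $L^\infty$, on which $\bar u$ and $G$ are continuous. Hence some feasible policy maximizes $(\Upsilon,G)$ lexicographically. Let $X^*$ be any such policy, with values $\Upsilon^*,G^*$ and slack $\sigma=\bar u(X^*)-\Theta$.

*Part 1.* The set

$$
K=\big\{\big(a+\Upsilon^*-\Upsilon(X),\ g+G^*-G(X),\ y+\Theta-\bar u(X)\big):
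X\text{ a policy},\ (a,g)\succ0,\ y\ge0\big\}
$$

is convex and does not contain $0$. Choose a nonzero linear functional that is nonnegative on $K$, and repeat inside its kernel until no point of $K$ remains. This gives a linear map

$$
\Lambda(a,g,y)=a\lambda_0+g\mu+\sum_my_m\lambda_m
$$

that is lexicographically positive on $K$. Taking $X=X^*$ gives

$$
a\lambda_0+g\mu+t\lambda_m\succ0\quad\text{whenever }(a,g)\succ0,\ t\ge-\sigma_m. \tag{7}
$$

In particular $\mu\succ0$. Delete the coordinates after the first nonzero entry of $\mu$, and rescale so that $\mu=(0,\dots,0,1)$. All the inequalities survive with $\succeq$. Note that if $h+g\mu\succeq0$ for all $g>0$, then $h\succeq0$.

In (7), take $a=1$, $t=0$ and $g\to-\infty$. This shows that $\lambda_0$ has a positive leading entry before the last coordinate. Taking $a=0$ and $g\downarrow0$ gives $\lambda_m\succeq0$, with $\lambda_m=0$ if $\sigma_m>0$. So the priorities $w_m=\lambda_0+\lambda_m$ define a rule $(B,c)$, and agents with slack have lowest priority.

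Now apply $\Lambda$ to the point of $K$ with $a=0$ and $y=\sigma$, and let $g\downarrow0$. We obtain $E[H(X^*)-H(X)]\succeq0$ for every policy $X$. If $X$ is the decision of $(B,c)$, then $H(X)\succeq H(X^*)$ pointwise. By (L) and uniqueness of the maximizer, $X=X^*$ almost surely. Thus (4) holds.

*Part 2.* Let $(B,c)$ be any solution of (4), with decision $X$ and lowest priority $w_0$. By (L) and (4),

$$
\begin{aligned}
0\preceq E[H(X)-H(X^*)]
={}&\big(\Upsilon(X)-\Upsilon^*\big)w_0+\big(G(X)-G^*\big)\mu\\
&+\sum_m\big(\theta_m-\bar u_m(X^*)\big)(w_m-w_0).
\end{aligned}
$$

The last sum is $\preceq0$. So is the sum of the first two terms, because $X$ is feasible and the leading entry of $w_0$ precedes the last coordinate. The expectation is therefore zero, and $X=X^*$ almost surely. This also shows that $X^*$ is unique.

*Part 3.* A priority scheduler maximizes $B\bar u$ lexicographically. The columns of $B$ are $\succ0$, so it is Pareto optimal. If $\Theta$ is Pareto optimal, part 1 gives a priority scheduler with $\bar u=\Theta$. Every priority scheduler with this utility vector satisfies (4), so part 2 gives uniqueness. ◇

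### Proof of Theorem 3

*Part 1.* The probability of choosing a given vertex is the volume of a polytope in $[0,1]^M$ with a bounded number of facets. By triangulation it is a semialgebraic function of $(B,c,U)$.

Given a rule, replace $B$ by its representative, and $c$ by its orthogonal projection on $N(B)$. For $v\in\mathcal D$ and every $\xi$, the sign of $H(v)$ is unchanged. A vertex is the unique maximizer exactly when $H\prec0$ along all edges leaving it. So the decisions are unchanged. Taking $v=e_m-e_j$ and $\xi=0$ shows that the ranking is also unchanged when these vectors lie in $\mathcal D$. Now apply Theorem 2.

*Part 2.* The case $\mathcal D=\{0\}$ is trivial. Let $\mathcal R_\nu=\{B\in\mathcal R:\dim N(B)=\nu\}$. Then

$$
d(\mathcal D)=\max_\nu\,(\dim\mathcal R_\nu+\nu). \tag{8}
$$

Fix a maximizing $\nu$. For $B\in\mathcal R_\nu$, choose semialgebraically a basis $v_1,\dots,v_\nu$ of $N(B)$ from $\mathcal D\cap\ker B$.

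Write $\mathcal D$ as a finite union of relatively open polyhedral cones $C$. Define the *chain* of $B$ on $C$, starting from $W_0=\operatorname{span}C$. Stop at stage $i$ if $W_i$ misses $C$, or if $B$ vanishes on $W_i$. Otherwise let $f_i$ be the first row of $B$ that is nonzero on $W_i$, and put $W_{i+1}=W_i\cap\ker f_i$. On $W_i\setminus W_{i+1}$ the sign of $Bv$ is that of $f_i(v)$. We need one fact.

**(C)** Suppose nonzero functionals $f,f'$ on a space $W$ have the same sign almost everywhere on a nonempty open convex cone. Then either they have the same constant sign throughout the cone, or they are positive multiples of each other.

To see this, suppose $f$ vanishes at a point of the cone. It takes both signs nearby, so $f'$ must vanish there too. Hence $f'$ vanishes on a relatively open part of $\ker f$, and the two are proportional with a positive factor. The same holds with their roles exchanged. If neither vanishes, both have constant sign.

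For $v\in\mathcal D$, let $U_v=(v^+,v^-,\dots,v^-)$, where $v=v^+-v^-$ is the decomposition into positive and negative parts. This state belongs to the model. Draw $v$ from the equal mixture of

- the point masses at $v_1,\dots,v_\nu$, and
- the uniform laws on $C\cap W_i\cap\{|v|<1\}$, over all $C$ and $i$ for which $f_i$ is defined.

For $\pi\in[0,1]^\nu$, let $x^\circ$ choose $v^+$ when $Bv\succ0$ and $v^-$ when $Bv\prec0$, and put $x^\circ(U_{v_i})=v_i^-+\pi_iv_i$. This defines $x^\circ$ almost surely. Set $\Theta=\bar u(x^\circ)$.

If $x$ is feasible, then $B(x^\circ-x)\succeq0$ pointwise, while its mean $B(\Theta-\bar u(x))$ is $\preceq0$. By (L), $\bar u(x)=\Theta$, and $x=x^\circ$ almost surely where $Bv\ne0$. Linear independence of the $v_i$ then gives equality at the atoms.

So a universal family contains, for every $(B,\pi)$, some $x_z$ that equals $x^\circ$ almost surely. This relation between $z$ and $(B,\pi)$ is definable, since being null in $W_i$ means having empty interior in $W_i$.

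Each $z$ is related to only finitely many pairs. Fix $z$ and $C$, and take two related matrices whose chains share $W_i$. If neither vanishes on $W_i$, (C) shows that they either have the same constant sign on $C\cap W_i$, or have the same $W_{i+1}$ and the same signs off it. By induction, the pattern on $C$ is determined by the stage, if any, at which the matrix vanishes on a $W_i$ meeting $C$. This leaves finitely many patterns, hence finitely many $B\in\mathcal R_\nu$. Finally, $z$ and $B$ determine $\pi$.

It follows that $\dim Z\ge\dim\mathcal R_\nu+\nu=d(\mathcal D)$.

*Part 3.* For a subspace $L$, project the rows of $B$ on $L$ and apply Gram–Schmidt, skipping dependent vectors. Call the resulting list $Q_L(B)$. It determines the signs of $Bv$ on $L$, and is determined by them. Put $Q=(Q_L)_{L\in\mathcal L}$.

After its dependent rows are deleted, any $B$ can be completed to an invertible matrix. Each $Q_L(B)$ is an initial segment of the corresponding list for the completion. Lemma 1 below therefore gives

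$$
\dim\mathcal R\le\rho\quad\text{whenever }\mathcal D\subset\textstyle\bigcup\mathcal L. \tag{9}
$$

If $\mathcal D=\bigcup\mathcal L$, apply Lemma 1 to the invertible matrices with positive first row. This gives $\dim\mathcal R\ge\rho$. Since $0\le\nu\le M-1$, the claim follows from (8).

*Part 4.* Let $\mathcal D$ be any polyhedral model whose vectors have at most $s$ nonzero entries, and which contains all vectors supported on $s$ consecutive indices with alternating signs. We show that $d(\mathcal D)=d(M,s)$. Put

$$
\phi(k)=\sum_{j=1}^k(M-j)+M-k.
$$

This is nondecreasing for $k\le M-1$, and $\phi(s-1)=d(M,s)$.

For the upper bound, let $\mathcal L$ be the coordinate subspaces of dimension $s$. Then $\rho_j\le M-j$ for $j<s$, and $\rho_j=0$ for $j\ge s$. If $\nu\le M-s+1$, (9) gives $\dim\mathcal R_\nu+\nu\le\phi(s-1)$.

If $\nu>M-s+1$, each $B\in\mathcal R_\nu$ has rank $k\le M-\nu$. Its pattern is determined by the Gram–Schmidt frame of its rows. Orthonormal $k$-frames form a manifold of dimension $\sum_{j\le k}(M-j)$. Hence $\dim\mathcal R_\nu+\nu\le\phi(M-\nu)\le\phi(s-1)$.

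For the lower bound, put $k=s-1$. Consider $k\times M$ matrices with $B_{jm}=0$ for $m<j$, with $B_{jj}=1$, and with the remaining entries close to $\binom mj$. They have $\sum_{j\le k}(M-j)$ free entries and a positive first row. For the matrix $\big(\binom mj\big)$, every minor formed from the first $j$ rows is a positive multiple of a Vandermonde determinant. These minors stay positive nearby.

Let $V_j$ be the common kernel of the first $j$ rows. For each window $I$ of $s$ consecutive indices, Cramer's rule shows that $V_k\cap\mathbb R^I$ is spanned by an alternating vector. These $M-k$ vectors are linearly independent and lie in $\mathcal D$. So $\dim N(B)=M-k$.

Each $V_j\cap\mathbb R^I$ has dimension $s-j$ and meets the open alternating orthant of $\mathbb R^I$. By (C), the pattern determines these subspaces successively. They span $V_j$, since together they contain $M-j$ independent vectors, one supported on each block of $j+1$ consecutive indices. Finally, $V_1,\dots,V_k$ determine the normalized matrix. Distinct matrices thus have distinct patterns, and (8) gives $d(\mathcal D)\ge\phi(k)$.

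For options with at most $r$ nonzero entries, let $\mathcal D$ consist of the vectors with at most $r$ positive and at most $r$ negative entries. It meets the above conditions with $s=\min(2r,M)$. The states in question lie in this model. They include all the states $U_v$, which are the only ones used in part 2. ◇

**Lemma 1.** *The image under $Q$ of any nonempty open semialgebraic set of invertible matrices has dimension $\rho$.*

**Proof.** Call an invertible matrix *regular* if, for each $L\in\mathcal L$, its first $\dim L$ rows are independent on $L$. The map $Q$ is continuous at regular matrices. Let $V_j(B)$ be the common kernel of the first $j$ rows, and put $N_j=\sum_L(L\cap V_j(B))$. Let $\mathcal G$ be a dense open semialgebraic set of regular matrices on which $\dim N_j=\rho_j$ for all $j$.

Fix $B\in\mathcal G$. If $B'\in\mathcal G$ and $Q(B')=Q(B)$, then row $j$ of $B'$ annihilates $N_j$ for every $j$. Conversely, let $B'$ be close to $B$ and have this property. Since the $N_j$ decrease, $L\cap V_j(B)\subset L\cap V_j(B')$, and the dimensions agree. Closeness fixes the orientations, so $Q(B')=Q(B)$.

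The fibres of $Q$ in any nonempty open semialgebraic subset of $\mathcal G$ thus have dimension $M^2-\rho$, and its image has dimension $\rho$. It remains to show that $Q(B)$ lies in the closure of $Q(\mathcal G)$ for every invertible $B$.

For $t>0$, let $A(t)$ be the invertible matrix with rows

$$
A_i(t)=\sum_{h=1}^M h^{\,i-1}t^hB_h,\qquad i=1,\dots,M.
$$

Fix $L$, and let $a_i,b_h$ be the projections of $A_i(t),B_h$ on $L$. For $l\le\dim L$, the Cauchy–Binet and Vandermonde formulas give

$$
a_1\wedge\dots\wedge a_l=\sum_{h_1<\dots<h_l}t^{h_1+\dots+h_l}\prod_{i<i'}(h_{i'}-h_i)\ \ b_{h_1}\wedge\dots\wedge b_{h_l}.
$$

Let $j_1<j_2<\cdots$ be the indices kept in forming $Q_L(B)$. A nonzero term requires $h_i\ge j_i$ for every $i$. So there is a unique term of lowest order, and it is a positive multiple of $b_{j_1}\wedge\dots\wedge b_{j_l}$.

Hence $A(t)$ is regular for small $t$. For every $l$, the oriented span of $a_1,\dots,a_l$ converges to that of $b_{j_1},\dots,b_{j_l}$. This means $Q(A(t))\to Q(B)$. By continuity at regular matrices and density of $\mathcal G$, these $Q(A(t))$ lie in the closure of $Q(\mathcal G)$. So does $Q(B)$. ◇

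## Appendix B: Convergence of the online scheduler

### Proof of Theorem 4

Put $g(p)=\bar u(x_p)$. The laws of $p+\xi$ and $p'+\xi$ have total variation distance at most $\|p-p'\|_1$. Therefore

$$
|x_p(U)-x_{p'}(U)|\le2R\,\|p-p'\|_1, \tag{10}
$$

and $g$ is bounded and Lipschitz. Comparing the two maximizers for the same $\xi$ gives $(p-p')\cdot(g(p)-g(p'))\ge0$.

*A deterministic path.* Brouwer's theorem gives $q_k^\circ\ge0$ such that

$$
\delta_kq_k^\circ=[\Theta-g(p_k^\circ)]^+,\qquad p_k^\circ=(\log k)\mathbf 1+q_k^\circ .
$$

In particular $|q_k^\circ|\le|\Theta|/\delta_k$. With $F_k(q)=\delta_kq+g((\log k)\mathbf 1+q)-\Theta$, we have $F_k(q_k^\circ)\cdot(q-q_k^\circ)\ge0$ for all $q\ge0$. Put $D_k=q_{k+1}^\circ-q_k^\circ$. Monotonicity and these inequalities at $k$ and $k+1$ give

$$
\delta_k|D_k|^2\le\big(F_k(q_{k+1}^\circ)-F_{k+1}(q_{k+1}^\circ)\big)\cdot D_k\le O(1/k)\,|D_k| .
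$$

Thus $|D_k|=O(k^{-9/10})$.

*Tracking.* Let $\zeta_k=q_k-q_k^\circ$ and $a_k=\eta_k\delta_k=k^{-7/10}$, and let $\mathcal F_k$ be the history before slot $k$. We have $q_k^\circ=[q_k^\circ-\eta_kF_k(q_k^\circ)]^+$. Since $[\cdot]^+$ is nonexpansive, $g$ is monotone and $E[R^2]<\infty$,

$$
E\big[|q_{k+1}-q_k^\circ|^2\mid\mathcal F_k\big]\le(1-a_k)^2|\zeta_k|^2+O(\eta_k^2).
$$

Using $|v-D_k|^2\le(1+a_k)|v|^2+(1+1/a_k)|D_k|^2$, we get

$$
E\big[|\zeta_{k+1}|^2\mid\mathcal F_k\big]\le(1-a_k)|\zeta_k|^2+O(k^{-11/10}).
$$

The error terms are deterministic and summable. By supermartingale convergence, $|\zeta_k|^2$ converges and $\sum_k a_k|\zeta_k|^2<\infty$ almost surely. Since $\sum_k a_k=\infty$, we have $\zeta_k\to0$. By (10), it suffices to prove the theorem with $p_k^\circ$ in place of $p_k$.

*The limit of the path.* Let $X_k^\circ$ be the decision with weights $p_k^\circ$, with values $\Upsilon_k,G_k$, and put $y_k=[\Theta-g(p_k^\circ)]^+$. Compare $X_k^\circ$ with the policy $X^*$ from the proof of Theorem 2. From $E[(p_k^\circ+\xi)\cdot(X_k^\circ-X^*)]\ge0$ and $\bar u(X^*)\ge\Theta$,

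$$
\frac{|y_k|^2}{\delta_k}+G^*-G_k\le(\log k)(\Upsilon_k-\Upsilon^*). \tag{11}
$$

Hence $|y_k|=O(\sqrt{\delta_k\log k})\to0$ and $\liminf\Upsilon_k\ge\Upsilon^*$. Every weak* limit of the policies is feasible, so $\Upsilon_k\to\Upsilon^*$.

Now assume **A**.3, with margin $\gamma>0$. Mix that scheduler into $X_k^\circ$ with weight $|y_k|/(\gamma+|y_k|)$. The result is feasible, so $\Upsilon_k-\Upsilon^*\le O(|y_k|)$. Since $|y_k|\log k\to0$, (11) gives $\liminf G_k\ge G^*$.

Every weak* limit therefore maximizes $(\Upsilon,G)$ among feasible policies, and so equals $X^*$. As $X^*$ is almost surely a vertex, the limiting weights are carried by options equal to $X^*$. Thus $\Pr(X_k^\circ=X^*)\to1$. The integrable bound $|X_k^\circ-X^*|\le2R$ gives $E|X_k^\circ-X^*|\to0$, and hence $\int|x_{p_k^\circ}-x^*|\,dP\to0$. ◇
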